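# Optimizing the Spectral Radius over Independent Blocks: When Switching Does Not Help

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider families of matrices $A_0+\sum_j B_jF_jC_j$, where $A_0,B_j,C_j$ are fixed nonnegative matrices and each $F_j$ is chosen independently from a compact set of nonnegative matrices, called a block. We find all collections of blocks for which the joint spectral radius of every such family equals its maximal spectral radius. This happens if and only if the support functions of the blocks become concave after a power substitution with one common exponent $p\in[1,\infty]$. For the lower spectral radius the answer is the same, with convexity and $p\in[-\infty,1]$. Row and column uncertainty are the endpoints of these scales. For a fixed finite collection with a common exponent, the optimal spectral radius can be approximated in polynomial time, given oracles for the exponent and the support functions. Without a common exponent, approximating it within some constant factor is NP-hard.

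**Keywords:** nonnegative matrix, product family, joint spectral radius, lower spectral radius, power mean, difference equation

**AMS 2020 subject classification:** 15B48, 15A42, 90C26, 93C30.

## 1 Introduction

This paper concerns compact families of nonnegative matrices in which the fastest, or the slowest, growth of products is achieved by the powers of one matrix. Blondel and Nesterov [3] established this property for the fastest growth when the rows, or the columns, are chosen independently. Nesterov and Protasov [14] proved it in both directions for *product families* $A=BF$, and efficient algorithms were developed in [14, 15, 6]. In a product family the operator $B$ is an arbitrary cone-preserving one, but each independent piece of $F$ is a single linear functional. We ask what else these pieces can be:

*Which compact sets of matrices can serve as the independent pieces, so that switching gives no advantage however they are connected?*

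The answer depends on one real parameter. In Section 2 we attach to every compact set of nonnegative matrices its *upper exponents* $p\in[1,\infty]$ and its *lower exponents* $p\in[-\infty,1]$. In Section 3 we show that if the pieces have a common exponent, then switching is useless in the corresponding problem. The main result is the converse, proved in Section 4. Without a common exponent, the pieces can be assembled into a scalar difference equation in which a periodic choice beats all stationary ones. This classifies collections of pieces; it is not a criterion for an individual family. In Section 5 we show that the same condition separates tractable problems from NP-hard ones. Section 6 contains examples. No value of $p$ is redundant, but for polyhedral pieces only the row type and the column type remain.

Several points of these scales were known in other forms.

- The families of [3, 14] and the hourglass sets of Kozyakin [13] have exponents $\pm\infty$, and their transposes have exponent $1$.
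- For positive systems with block-diagonal perturbations bounded in the $\ell_p$ operator norm, diagonal scaling gives an exact stability test. See Colombino and Smith [5] for $p=2$, and Briat [4] for $p\in\{1,2,\infty\}$. The case of one matrix goes back to Stoer and Witzgall [17].
- The exponent $0$ is related to Kingman's convexity theorem [12] and to inequalities for Hadamard geometric means [7].

The substitution $x\mapsto x^p$ is a known device for computing norms of nonnegative matrices [16]. The closest converse statement we know is due to Grand-Clément, Si and Wang [9], who characterize the uncertainty sets that make robust Markov decision processes solvable by dynamic programming. For general rewards they obtain only rectangular sets, whereas our problem has a continuum of solvable classes.

We now fix the notation. For a compact family $\mathcal M$ of square matrices, let $\mathcal M^k$ be the set of its products of length $k$, and

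$$\rho^*(\mathcal M)=\max_{A\in\mathcal M}\rho(A),\qquad \sigma^*(\mathcal M)=\lim_{k\to\infty}\max_{\Pi\in\mathcal M^k}\|\Pi\|^{1/k}.$$

Replacing maxima by minima gives $\rho_*(\mathcal M)$ and $\sigma_*(\mathcal M)$. The values $\sigma^*$ and $\sigma_*$ are the *joint* and the *lower* spectral radius, and $\sigma_*\le\rho_*\le\rho^*\le\sigma^*$.

Products, quotients, powers, exponentials and inequalities of vectors are understood coordinatewise. We write $\mathbf 1$ for the vector of ones, $e_i$ for the coordinate vectors, $\Delta$ for the standard simplex, and $D(x)$ for the diagonal matrix with diagonal $x$. For positive $\pi\in\Delta$, the *power mean* of order $q$ of a vector $y>0$ is $\langle\pi,y^q\rangle^{1/q}$. For $q=0,+\infty,-\infty$ it is the weighted geometric mean, the maximum and the minimum, respectively. It is concave for $q\le1$ and convex for $q\ge 1$.

We treat the two problems together, setting $\varkappa=1$ for maximization and $\varkappa=-1$ for minimization.

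## 2 Blocks and their exponents

A *block* is a nonempty compact set of nonnegative matrices of the same size. Let $\mathfrak S$ be any collection of blocks. A *product family over $\mathfrak S$* is a set

$$\mathcal M=\Big\{A_0+\sum_{j=1}^N B_jF_jC_j:\ F_j\in\mathcal F_j,\ j=1,\dots,N\Big\},\tag{2.1}$$

where $N\ge0$, $\mathcal F_j\in\mathfrak S$, and $A_0,B_j,C_j$ are nonnegative matrices of compatible sizes. A block may be used several times, with independent choices. The matrices of $\mathcal M$ may be rectangular, unless we speak of their spectral characteristics. The families of [14] are covered, since the matrices $FB$ are nonnegative, have independent rows, and have the same four characteristics as the operators $BF$.

For a block $\mathcal F$, define the *support functions*

$$h^*(s,x)=\max_{F\in\mathcal F}\langle s,Fx\rangle,\qquad h_*(s,x)=\min_{F\in\mathcal F}\langle s,Fx\rangle,\qquad s,x\ge0 .$$

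We write $h$, or $h_{\mathcal F}$, for $h^*$ when $\varkappa=1$ and for $h_*$ when $\varkappa=-1$. In each of its two arguments separately, $h$ is nondecreasing and positively homogeneous, and $\varkappa h$ is convex.

For $p\ne0$ put $(a_p,b_p)=(1-\frac1p,\frac1p)$, where $1/(\pm\infty)=0$. Put also $(a_0,b_0)=(-1,1)$. Given $s,x>0$, let

$$g_{s,x}(u,v)=\begin{cases}h\big(s\,u^{a_p},\ x\,v^{b_p}\big),\quad u,v>0,& p\ne0,\\ h\big(s\,e^{\mathbf 1-u},\ x\,e^{v-\mathbf 1}\big),\quad u,v\text{ real},& p=0.\end{cases}\tag{2.2}$$

**Definition 1** *A number $p\in[1,\infty]$ is an* upper exponent *of $\mathcal F$ if all functions (2.2) built from $h^*$ are concave. A number $p\in[-\infty,1]$ is a* lower exponent *of $\mathcal F$ if all functions (2.2) built from $h_*$ are convex.*

In both cases the requirement is joint concavity of $\varkappa g_{s,x}$. The word "exponent" will mean upper exponent for $\varkappa=1$ and lower exponent for $\varkappa=-1$. Transposing a block replaces an exponent $p$ by $p'=p/(p-1)$, and interchanges the two endpoints of each scale.

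**Lemma 1** *Let $\mathcal F$ have exponent $p$, let $s,x>0$, and let $F\in\operatorname{Conv}\mathcal F$ satisfy $\langle s,Fx\rangle=h(s,x)$. Then $g_{s,x}$ is differentiable at $(\mathbf 1,\mathbf 1)$, with gradient $\big(a_p\,s\cdot Fx,\ b_p\,x\cdot F^\top s\big)$.*

**Proof:**
Let $g_F$ be the function (2.2) of the single matrix $F$. It is smooth and has the stated gradient. The concave function $\varkappa g_{s,x}$ has an affine majorant $\ell$ that is exact at $(\mathbf 1,\mathbf 1)$. Thus $\varkappa g_F\le\varkappa g_{s,x}\le\ell$, with equalities at this point. Hence all three functions have the same differential there. □

**Example 1** An infinite $p$ is an exponent if and only if $h(\cdot,x)$ is both convex and concave, that is, linear. Equivalently, for every $x>0$ the set $\mathcal Fx$ has a greatest element (a least one, if $\varkappa=-1$). We say that such a block is of *row type*. Sets with independent rows are of row type. So are compact hourglass sets, as one sees by applying the alternative of [13] to a matrix optimizing $\langle\mathbf 1,Fx\rangle$. Similarly, $p=1$ is an exponent if and only if the transposed block is of row type. In this case the block is of *column type*.

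**Lemma 2** *If all blocks of $\mathfrak S$ have exponent $p$, then so does every product family over $\mathfrak S$.*

**Proof:**
By independence,

$$h_{\mathcal M}(s,x)=\langle s,A_0x\rangle+\sum_j h_{\mathcal F_j}(B_j^\top s,C_jx),\tag{2.3}$$

so we can treat the terms separately. The first term gives a nonnegative combination of the functions $u_i^{a_p}v_k^{b_p}$, or of $e^{v_k-u_i}$ if $p=0$. They are concave for $p\in[1,\infty]$ and convex for $p\in[-\infty,1]$.

Consider a term $h_{\mathcal F}(B^\top s,Cx)$. By continuity, we may assume that $B$ and $C$ are positive. After the substitution (2.2), this term equals

$$g\big(U(u),V(v)\big),\qquad g=g_{B^\top s,\,Cx},$$

where $g$ corresponds to $\mathcal F$. For $p\neq0$, the coordinates of $U$ and $V$ are power means of orders $a_p$ and $b_p$. If $b_p=0$, then $g$ does not depend on its second argument. Otherwise there are three cases.

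- If $\varkappa=1$, then $0<b_p\le1$. So $V$ is concave, and $g$ is nondecreasing in $V$.
- If $\varkappa=-1$ and $b_p\ge1$, then $V$ is convex, and $g$ is nondecreasing in $V$.
- If $\varkappa=-1$ and $b_p<0$, then $V$ is concave, and $g$ is nonincreasing in $V$.

The same list applies to $U$ and $a_p$. In every case the composition preserves the concavity of $\varkappa g$.

For $p=0$, the coordinates of $V$ have the convex form $\ln\langle\pi,e^v\rangle$, and those of $U$ have the concave form $-\ln\langle\pi,e^{-u}\rangle$. Since $g$ is nondecreasing in $V$ and nonincreasing in $U$, the composition is convex. □

## 3 Families with a common exponent

We begin with positive matrices. For them, the first-order optimality condition is sufficient, and it produces an explicit Lyapunov function.

**Theorem 1** *Let $\mathcal M$ be a compact family of positive square matrices with exponent $p$. Let $\bar A\in\operatorname{Conv}\mathcal M$ have spectral radius $\rho$ and left and right Perron vectors $s,x$, with $\langle s,x\rangle=1$. Assume that*

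$$h_{\mathcal M}(s,x)=\rho.\tag{3.1}$$

*Denote by $\Phi(y)$ the power mean of order $p$ of $y/x$ with weights $\pi=s\cdot x$. Then*

$$\varkappa\big(\Phi(Ay)-\rho\,\Phi(y)\big)\le0\qquad\forall A\in\mathcal M,\ y>0.\tag{3.2}$$

*Moreover, $\rho=\rho^*(\mathcal M)=\sigma^*(\mathcal M)$ if $\varkappa=1$, and $\rho=\rho_*(\mathcal M)=\sigma_*(\mathcal M)$ if $\varkappa=-1$. Every maximizer of $\varkappa\rho(\cdot)$ on $\operatorname{Conv}\mathcal M$ satisfies (3.1).*

**Proof:**
A concave function lies below its tangent. Hence, by Lemma 1, for every $A\in\mathcal M$ we have

$$\varkappa\, g_A(u,v)\le\varkappa\rho\,\big[1+a_p\langle\pi,u-\mathbf 1\rangle+b_p\langle\pi,v-\mathbf 1\rangle\big],\tag{3.3}$$

where $g_A$ is the function (2.2) of the matrix $A$.

Let $p$ be finite and nonzero. Take $u=(Ay/(\rho x))^p$ and $v=(y/x)^p$. Then $g_A(u,v)=\rho\langle\pi,u\rangle$, and (3.3) becomes $\varkappa b_p\langle\pi,u-v\rangle\le0$. The function $t^{1/p}$ increases if $b_p>0$ and decreases if $b_p<0$, so (3.2) follows.

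For $p=0$, take $u=\mathbf 1+\ln(Ay/(\rho x))$ and $v=\mathbf 1+\ln(y/x)$. Then $g_A(u,v)=\rho$, and we get $\varkappa\langle\pi,u-v\rangle\le0$, which is (3.2). For infinite $p$, inequality (3.3) says that $\varkappa\langle su,Ax-\rho x\rangle\le0$ for all $u>0$. Thus $\varkappa(Ax-\rho x)\le0$, which again gives (3.2).

Iterating (3.2), we obtain $\varkappa(\Phi(\Pi x)-\rho^k)\le0$ for all $\Pi\in\mathcal M^k$. For $p\ge1$ the value $\Phi(\Pi x)$ is at least a constant multiple of $\|\Pi\|$, and for every $p$ it is at most such a multiple. Hence $\sigma^*\le\rho$ if $\varkappa=1$, and $\sigma_*\ge\rho$ if $\varkappa=-1$.

Now choose $A\in\mathcal M$ with $\langle s,Ax\rangle=h_{\mathcal M}(s,x)$. Lemma 1, applied to $A$ and to $\bar A$, gives $a_p(Ax-\rho x)=0$ and $b_p(A^\top s-\rho s)=0$. So $A$ has a positive right or left eigenvector with eigenvalue $\rho$, and $\rho(A)=\rho$. This proves the equalities.

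Finally, the derivative of the spectral radius at $\bar A$ in the direction $A-\bar A$ equals $\langle s,(A-\bar A)x\rangle$. This gives the last statement. □

**Theorem 2** *Let $\mathcal M$ be a product family over $\mathfrak S$. If the blocks of $\mathfrak S$ have a common upper exponent, then $\sigma^*(\mathcal M)=\rho^*(\mathcal M)$. If they have a common lower exponent, then $\sigma_*(\mathcal M)=\rho_*(\mathcal M)$.*

**Proof:**
As in [14], we perturb the family. By Lemma 2, Theorem 1 applies to $\mathcal M^\epsilon=\mathcal M+\epsilon\mathbf 1\mathbf 1^\top$ for every $\epsilon>0$. In the first case,

$$\sigma^*(\mathcal M)\le\sigma^*(\mathcal M^\epsilon)=\rho^*(\mathcal M^\epsilon)\to\rho^*(\mathcal M)\quad\text{as }\epsilon\to0 .$$

In the second case, let $\Pi\in\mathcal M^k$, and let $\Pi^\epsilon$ be the product of the perturbed factors. By Gelfand's formula,

$$\rho(\Pi^\epsilon)\ge\sigma_*(\mathcal M^\epsilon)^k=\rho_*(\mathcal M^\epsilon)^k\ge\rho_*(\mathcal M)^k .$$

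Letting $\epsilon\to0$, we get $\|\Pi\|\ge\rho_*(\mathcal M)^k$ in any operator norm. □

## 4 Necessity of a common exponent

Suppose now that there is no common exponent. Different values of $p$ may fail for different blocks and at different points. We first merge all these failures into one definite quadratic form in two variables. Then we show that this form measures the gain from a slow periodic oscillation. The use of second variations to detect such a gain is classical in periodic control [2].

Denote by $\mathcal P$ the class of all Hausdorff limits of product families over $\mathfrak S$. It is closed under the scalings $\mathcal G\mapsto D(s)\mathcal GD(x)$ with $s,x>0$, and under block-diagonal sums with independent choices. For $\mathcal G\in\mathcal P$, put

$$f(\alpha,\beta)=h_{\mathcal G}(e^\alpha,e^\beta),$$

and call $\mathcal G$ *smooth* if $f\in C^\infty$. For a smooth block of size $m\times n$ and vectors $\mu\in\mathbb R^m$, $\nu\in\mathbb R^n$, define a quadratic form in $(a,b)\in\mathbb R^2$:

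$$Q(a,b)=\big\langle\nabla^2f(0)(a\mu,b\nu),\,(a\mu,b\nu)\big\rangle-(a+b)\big\langle\nabla f(0),\,(a\mu^2,b\nu^2)\big\rangle.\tag{4.1}$$

By the chain rule, for every $p$ we have

$$Q(a_p,b_p)=\frac{d^2}{dt^2}\,g_{\mathbf 1,\mathbf 1}(\mathbf 1+t\mu,\mathbf 1+t\nu)\Big|_{t=0}.\tag{4.2}$$

**Lemma 3** *If the blocks of $\mathfrak S$ have no common exponent, then there exist a smooth $\mathcal G\in\mathcal P$ with $f(0)=1$ and integer vectors $\mu,\nu$ such that $\varkappa Q$ is positive definite.*

**Proof:**
Let $\mathcal Q$ be the set of the forms $\varkappa Q$, over all smooth $\mathcal G\in\mathcal P$ and all real $\mu,\nu$. A block-diagonal sum corresponds to the sum of the forms, so $\mathcal Q$ is a convex cone. By (4.2) with $p=1$ and the convexity of $\varkappa h(\mathbf 1,\cdot)$, we always have $\varkappa Q(0,1)\ge0$.

Assume that $\mathcal Q$ contains no positive definite form. Identify forms with symmetric $2\times2$ matrices. By the separation theorem, there is a nonzero positive semidefinite $X$ with $\operatorname{tr}(\varkappa QX)\le0$ throughout $\mathcal Q$. We can write $X=ww^\top+c\,e_2e_2^\top$ with $w\ne0$ and $c\ge0$. Since $\varkappa Q(0,1)\ge0$, it follows that

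$$\varkappa Q(w_1,w_2)\le0\quad\text{throughout }\mathcal Q.\tag{4.3}$$

The constant $1\times1$ family $\{1\}$, with $\mu=1$ and $\nu=0$, has $Q=-ab$. Hence $\varkappa w_1w_2\ge0$. This means that $w$ is proportional to $(a_p,b_p)$ for some $p\in[1,\infty]$ if $\varkappa=1$, and for some $p\in[-\infty,1]$ if $\varkappa=-1$.

Let $\mathcal G\in\mathcal P$ be smooth. Applying (4.2) and (4.3) to $D(s)\mathcal GD(x)$, we see that the Hessian of $\varkappa g_{s,x}$ at $(\mathbf 1,\mathbf 1)$ is negative semidefinite for all $s,x>0$. Any other point $(u,v)$ can be moved to $(\mathbf 1,\mathbf 1)$ by rescaling the variables (by translating them, if $p=0$), which only changes $s$ and $x$. Thus every smooth block of $\mathcal P$ has exponent $p$.

Now take $\mathcal F\in\mathfrak S$ and a smooth probability density $\omega$ with compact support. Consider

$$\tilde h(s,x)=\int h_{\mathcal F}(se^\alpha,xe^\beta)\,\omega(\alpha,\beta)\,d\alpha\,d\beta .$$

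The Riemann sums of this integral are the support functions of the product families $\sum_k\omega_kD(e^{\alpha_k})\mathcal FD(e^{\beta_k})$. These families are uniformly bounded, so a subsequence converges in the Hausdorff metric. The limit belongs to $\mathcal P$ and has support function $\tilde h$. It is smooth, because in logarithmic variables $\tilde h$ is a convolution with a smooth kernel. Hence it has exponent $p$. As the support of $\omega$ shrinks to the origin, $\tilde h\to h_{\mathcal F}$ pointwise. So every $\mathcal F\in\mathfrak S$ has exponent $p$, a contradiction.

Thus some $\varkappa Q$ is positive definite. Since $Q$ is continuous and homogeneous of degree two in $(\mu,\nu)$, these vectors can be made integer. Finally, $f(0)>0$, since otherwise $h\equiv0$ and $Q=0$. It remains to divide $\mathcal G$ by $f(0)$. □

**Lemma 4** *Let the blocks of $\mathfrak S$ have no common exponent. Then there exist a product family $\mathcal G$ over $\mathfrak S$ with rational $A_0,B_j,C_j$, integer vectors $\mu,\nu$, an integer $T\ge1$, and $T$-periodic sequences of matrices $G_t\in\mathcal G$ and numbers $y_t>0$, such that*

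$$\varkappa\Big(\sum_{i,j}G_{ij}-1\Big)\le0\qquad\forall G\in\mathcal G,\tag{4.4}$$

$$\varkappa\Big(\sum_{i,j}(G_{t-\mu_i})_{ij}\;y_{t-\mu_i+\nu_j}-y_t\Big)>0\qquad\forall t\in\mathbb Z.\tag{4.5}$$

**Proof:**
Start with the block and the vectors of Lemma 3. For smooth $2\pi$-periodic functions $\zeta,\eta$, put

$$P(r,\delta)=\Big(\big(\zeta(r+\delta\mu_i)\big)_i,\ \big(\eta(r+\delta\nu_j)\big)_j\Big),\qquad H(\zeta,\delta)=\int_0^{2\pi}f(P(r,\delta))\,dr,$$

$$R(r,\delta)=e^{-\zeta(r)-\eta(r)}\sum_i f_i\big(P(r-\delta\mu_i,\delta)\big),\qquad f_i=\frac{\partial f}{\partial\alpha_i}.$$

By homogeneity, $f(\alpha+a\mathbf 1,\beta+b\mathbf 1)=e^{a+b}f(\alpha,\beta)$. In particular, $R(r,0)=\sum_if_i(0)=f(0)=1$.

Let us compute the second derivative of $R$ in $\delta$. For any smooth $2\pi$-periodic $\chi$, shifting the variable of integration in each term gives

$$\frac{d}{d\tau}H(\zeta+\tau\chi,\delta)\Big|_{\tau=0}=\int_0^{2\pi}\chi\,e^{\zeta+\eta}R(r,\delta)\,dr.\tag{4.6}$$

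On the other hand,

$$\begin{aligned}\partial_\delta^2H(\zeta,0)&=\int_0^{2\pi} e^{\zeta+\eta}\Big[\big\langle\nabla^2f(0)(\zeta'\mu,\eta'\nu),(\zeta'\mu,\eta'\nu)\big\rangle+\big\langle\nabla f(0),(\zeta''\mu^2,\eta''\nu^2)\big\rangle\Big]dr\\&=\int_0^{2\pi} e^{\zeta+\eta}\,Q(\zeta',\eta')\,dr,\end{aligned}$$

where we integrated the second term by parts. The function $H(\zeta+\tau\chi,\delta)$ is smooth in $(\tau,\delta)$. So we may vary $\zeta$ in the last formula and compare the result with the second derivative of (4.6) in $\delta$. Since $\chi$ is arbitrary, we obtain

$$\partial_\delta^2R(r,0)=Q-(\zeta'+\eta')\,Q_a-\frac{d}{dr}Q_a,\tag{4.7}$$

where $Q$ and $Q_a=\partial Q/\partial a$ are evaluated at $(\zeta'(r),\eta'(r))$.

Write $Q(a,b)=c_1(a-cb)^2+c_2b^2$, where $\varkappa c_1>0$ and $\varkappa c_2>0$. Choose

$$\eta(r)=\epsilon\sin r,\qquad\zeta(r)=c\,\eta(r)-\frac{c_2\epsilon^2}{16c_1}\cos2r.$$

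Then $Q=c_2\epsilon^2\cos^2r+O(\epsilon^4)$ and $Q_a=\frac14c_2\epsilon^2\sin2r$. By (4.7),

$$\partial_\delta^2R(r,0)=\tfrac12c_2\epsilon^2+O(\epsilon^3)$$

uniformly in $r$. Fix $\epsilon>0$ such that $\varkappa\,\partial^2_\delta R(r,0)>0$ for all $r$. By Taylor's formula, for a large integer $T$ and $\delta=2\pi/T$ we have

$$\varkappa\Big(\tfrac12R(r,\delta)+\tfrac12R(r,-\delta)-1\Big)>0\qquad\forall r.\tag{4.8}$$

Put $y_t=e^{\eta(\delta t)}$. Choose, periodically in $t$, matrices $G_t^\pm\in\mathcal G$ at which $h(s,x)$ is attained for $(s,x)=\exp P(\delta t,\pm\delta)$. The smooth function $h(\cdot,x)-\langle\cdot,G_t^\pm x\rangle$ has an extremum at $s$. Therefore $s_i(G^\pm_tx)_i=f_i(P(\delta t,\pm\delta))$. Writing this identity at time $t\mp\mu_i$ and summing over $i$, we get

$$\sum_{i,j}(G^\pm_{t\mp\mu_i})_{ij}\;y_{t\mp\mu_i\pm\nu_j}=y_t\,R(\delta t,\pm\delta).$$

In view of (4.8), the block $\frac12\operatorname{diag}(\mathcal G,\mathcal G)\in\mathcal P$, with the vectors $(\mu,-\mu)$ and $(\nu,-\nu)$, satisfies (4.5). It also satisfies (4.4), because $f(0)=1$.

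The system (4.5) consists of $T$ strict inequalities. Multiplying the block by a number close to one, we keep them and make (4.4) strict as well. Then both conditions hold for any sufficiently close product family with rational coefficient matrices. □

**Theorem 3** *Let $\mathfrak S$ be an arbitrary collection of blocks.*

1. *The equality $\sigma^*(\mathcal M)=\rho^*(\mathcal M)$ holds for all product families over $\mathfrak S$ if and only if the blocks have a common upper exponent.*

2. *The equality $\sigma_*(\mathcal M)=\rho_*(\mathcal M)$ holds for all product families over $\mathfrak S$ if and only if the blocks have a common lower exponent.*

**Proof:**
Sufficiency is Theorem 2. Assume that there is no common exponent, and take the objects of Lemma 4. Let $M$ be the largest of the numbers $|\mu_i|,|\nu_j|$, and let $L>2M$ be a multiple of $T$.

Index the coordinates by $k=-M,\dots,L+M$. Let $S$ be the shift given by $Se_k=e_{k+1}$ and $Se_{L+M}=0$. The matrices

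$$A(G)=S\Big(I+\sum_{i,j}G_{ij}\,e_{-\mu_i}e_{L-\nu_j}^\top\Big),\qquad G\in\mathcal G,$$

form a product family $\mathcal M$ over $\mathfrak S$.

For any sequence $G_t\in\mathcal G$, consider the trajectory $w_{t+1}=A(G_t)w_t$ with $w_0=\mathbf 1$. Note that $\|w_t\|_\infty=\|A(G_{t-1})\cdots A(G_0)\|_\infty$. At each step, some amounts are read from coordinates $k>M$ and added to coordinates $k\le M$, and then everything is shifted. Put $Y_r=w_{r+M+1}(M+1)$ for $r\ge-M-1$, and $Y_r=1$ for smaller $r$. Then $w_t(k)\le Y_{t-k}$, with equality for $k>M$. Moreover, $Y_r\ge1$ for $r\le M$, and

$$Y_r=\sum_{i,j}(G_{r-\mu_i})_{ij}\;Y_{r-\mu_i+\nu_j-L},\qquad r>M.\tag{4.9}$$

All delays in this difference equation lie between $1$ and $2L$.

Let $G_t\equiv G$ be stationary. By (4.4), the sequence $Y_r$ is bounded if $\varkappa=1$, and $Y_r\ge1$ if $\varkappa=-1$. Hence $\rho^*(\mathcal M)\le1$ in the first case, and $\rho_*(\mathcal M)\ge1$ in the second.

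Now let $G_t$ be the periodic sequence of Lemma 4. Since $y_{r-L}=y_r$, inequalities (4.5) imply that, for some $q$ close to one with $\varkappa(q-1)>0$, the sequence $Z_r=q^ry_r$ satisfies

$$\varkappa\Big(\sum_{i,j}(G_{r-\mu_i})_{ij}\,Z_{r-\mu_i+\nu_j-L}-Z_r\Big)>0\qquad\forall r.$$

Choose $c>0$ such that $\varkappa(Y_r-cZ_r)\ge0$ for $M-2L<r\le M$. By (4.9) and induction, this inequality holds for all $r>M$. Therefore $\sigma^*(\mathcal M)\ge q>1$ if $\varkappa=1$, and $\sigma_*(\mathcal M)\le q<1$ if $\varkappa=-1$. □

## 5 Computing the optimal spectral radius

In this section $\mathfrak S$ is a fixed finite collection. The input is a family (2.1) of $d\times d$ matrices, given by rational $A_0,B_j,C_j$ and the names of the blocks. We write $\bar\rho,\bar\sigma$ for $\rho^*,\sigma^*$ if $\varkappa=1$, and for $\rho_*,\sigma_*$ if $\varkappa=-1$.

### 5.1 Two-level optimization

The two-level scheme of [14] extends to every exponent after a change of variables.

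**Theorem 4** *Let the blocks of $\mathfrak S$ have a common exponent $p$. Assume that oracles return $p$ and the values of the functions $h_{\mathcal F}$, $\mathcal F\in\mathfrak S$, to any requested accuracy. Then $\bar\rho(\mathcal M)=\bar\sigma(\mathcal M)$ can be computed with absolute error $\epsilon$ in time polynomial in the input size and in $\ln\frac1\epsilon$.*

**Proof:**
Rescale $\mathcal M$ and $\epsilon$ so that all entries are at most $\frac12$, and assume $\epsilon<1$. Add $\omega=(\epsilon/(4d))^d$ to every entry. By Elsner's theorem [8], the spectra of $A$ and $A'$ are within Hausdorff distance $(\|A\|_2+\|A'\|_2)^{1-1/d}\|A-A'\|_2^{1/d}$. So $\bar\rho$ changes by at most $\epsilon/2$. Now all entries lie in $[\omega,1]$, and every Perron vector with largest coordinate $1$ lies in $[\omega,1]^d$. Transposing if necessary, we may assume that $p$ is finite.

By the minimax theorem,

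$$\psi(x,\lambda)\stackrel{\rm def}{=}\max_{A\in\operatorname{Conv}\mathcal M}\min_i\ \varkappa\,x_i^{p-1}(Ax-\lambda x)_i=\min_{w\in\Delta}\ \varkappa\big[h_{\mathcal M}(wx^{p-1},x)-\lambda\langle w,x^p\rangle\big].$$

The function under the last minimum is computable by (2.3) and convex in $w$. By Lemma 2, it is concave in $v=x^p$ (in $v=\ln x$, if $p=0$). Hence $\psi$ is concave in $v$. Put

$$\xi(\lambda)=\max_{x\in[\omega,1]^d}\psi(x,\lambda),\qquad\lambda\in[0,d].$$

A Lipschitz convex function on a box or a simplex, given by approximate values, can be minimized by the ellipsoid method [10, Section 4.3]. The time is polynomial in the encoding length of the domain and in the logarithms of the Lipschitz constant and of the inverse accuracy. Here the encoding lengths and the logarithms of the Lipschitz constants are polynomial in $d$ and $\ln\frac1\omega$. Applying this result in $w$ and then in $v$, we approximate $\xi(\lambda)$ in polynomial time.

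If $\varkappa(\bar\rho-\lambda)\ge0$, an optimal matrix and its Perron vector give

$$\xi(\lambda)\ge\omega^{|p|}\,|\bar\rho-\lambda| .$$

Let $\varkappa(\bar\rho-\lambda)\le0$. By Theorem 1, $\bar\rho$ is also the optimum over $\operatorname{Conv}\mathcal M$. Hence, for every $A\in\operatorname{Conv}\mathcal M$ and $x>0$, some index satisfies $\varkappa(Ax-\bar\rho x)_i\le0$. Therefore

$$\xi(\lambda)\le-\omega^{|p|}\,|\bar\rho-\lambda| .$$

Thus the value $\xi(\lambda)$, computed with error $\omega^{|p|}\epsilon/4$, either gives the sign of $\bar\rho-\lambda$ or certifies that $|\bar\rho-\lambda|\le\epsilon/2$. It remains to use bisection. □

### 5.2 Hardness in the remaining cases

**Theorem 5** *If the blocks of $\mathfrak S$ have no common exponent, then there is a constant $c>1$, depending only on $\mathfrak S$, such that approximating $\bar\rho(\mathcal M)$ within the factor $c$ is NP-hard. The same is true for $\bar\sigma(\mathcal M)$.*

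**Proof:**
We first construct a problem of fixed size with several optimal solutions, and then use its copies as Boolean variables.

Take the objects of Lemma 4. With indices modulo $T$, let $\mathcal K$ be the product family of the $T\times T$ matrices

$$K=\sum_{t=1}^T\sum_{i,j}G^{(t)}_{ij}\,e_{t+\mu_i}e_{t+\nu_j}^\top,\qquad G^{(1)},\dots,G^{(T)}\in\mathcal G.$$

It is invariant under conjugation by the cyclic shift. Denote $m(y)=\langle\mathbf 1,y\rangle$. By (4.4), we have $\varkappa(m(K\mathbf 1)-T)\le0$ on $\mathcal K$. By (4.5), some $K\in\mathcal K$ satisfies $\varkappa(\rho(K)-1)>0$. Hence there is a least $k$ such that $\varkappa(m(\Pi\mathbf 1)-T)>0$ for some $\Pi\in\mathcal K^k$.

Consider the compact set of pairs

$$\Omega=\{(y,z):\ y=\Pi\mathbf 1,\ z=K^\top\mathbf 1,\ \Pi\in\mathcal K^{k-1},\ K\in\mathcal K\}.$$

On this set, $\varkappa(m(y)-T)\le0$ and $\varkappa(m(z)-T)\le0$, but some pairs satisfy

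$$\varkappa(\langle z,y\rangle-T)>0.\tag{5.1}$$

In such a pair neither vector is proportional to $\mathbf 1$, since otherwise $\langle z,y\rangle=m(y)m(z)/T$.

Let $\gamma(y,z)=\langle z,y\rangle+\beta_1m(y)+\beta_2m(z)$, and let $O$ be the set of maximizers of $\varkappa\gamma$ on $\Omega$. The maximal value is convex in $\beta$, and hence differentiable almost everywhere. Fix a point of differentiability $\beta>0$ so small that (5.1) holds on $O$. Every pair in $O$ gives the subgradient $\varkappa(m(y),m(z))$, so $m(y)$ and $m(z)$ are constant on $O$. Since $O$ is invariant under the simultaneous cyclic shift, each of $y$ and $z$ takes at least two values on $O$. Choose affine functions $\phi(y)$ and $\chi(z)$, each with minimum $-1$ and maximum $1$ on $O$.

Now we encode MAX-CUT by a signed incidence matrix, as in [1]. Given a graph $(V,E)$, orient its edges arbitrarily and assign a variable pair $(y_a,z_a)\in\Omega$ to each $a\in V\cup E$. Write $\gamma_a=\gamma(y_a,z_a)$ and

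$$\Gamma=\frac1{|E|}\sum_{l=(a,b)\in E}\big[\,C_1(\gamma_a+\gamma_b+\gamma_l)+\Psi_l\,\big],$$

$$\Psi_l=\varkappa\,\chi(z_l)\big(\phi(y_a)-\phi(y_b)\big)+C_0\big(1+m(z_l)\big)\big(2+m(y_a)+m(y_b)\big).$$

Here $C_0$ is fixed so large that the polynomial $\Psi_l$ has nonnegative coefficients, and $C_1>0$ is chosen below. If all pairs are restricted to $O$, the optimal value of $\Gamma$ is $\Gamma_0+2\varkappa\,\mathrm{mc}$. In this formula $\Gamma_0$ does not depend on the graph, and $\mathrm{mc}$ is the largest fraction of edges in a cut.

Let $\Lambda$ be a Lipschitz constant of $\Psi_l$ in each of its three pairs, and let $\bar\gamma$ be the value of $\gamma$ on $O$. By compactness, for every $\tau>0$ there is $C_\tau>0$ such that

$$\operatorname{dist}\big((y,z),O\big)\le\tau+C_\tau\,|\gamma(y,z)-\bar\gamma|\qquad\text{on }\Omega .$$

Take $C_1=\Lambda C_\tau$. Moving every pair to a nearest point of $O$ then decreases $\varkappa\Gamma$ by at most $3\Lambda\tau$. Next, replace the finitely many coefficients of the expression in brackets by close nonnegative rationals, changing $\Gamma$ by at most $\tau$. The optimum $\bar\Gamma$ over all pairs from $\Omega$ now satisfies

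$$|\bar\Gamma-\Gamma_0-2\varkappa\,\mathrm{mc}|\le(3\Lambda+1)\tau .$$

Approximating MAX-CUT within any factor below $17/16$ is NP-hard [11], and $\mathrm{mc}\ge\frac12$. For fixed $\tau$, the value $\bar\Gamma$ is bounded independently of the graph. So, for small $\tau$, approximating $\bar\Gamma$ within some constant factor is NP-hard.

Finally, append a coordinate equal to $1$ to every $y_a$ and $z_a$. Then $\Gamma$ becomes a bilinear form with a nonnegative rational matrix $W$, and

$$\Gamma=\mathbf 1^\top K_k\,W\,K_{k-1}\cdots K_1\,\mathbf 1 .$$

Each $K_i$ is block-diagonal, with an independent block $\operatorname{diag}(K,1)$, $K\in\mathcal K$, for every element of $V\cup E$. Place these $k+3$ factors in a block-cyclic matrix. We obtain a product family $\mathcal M$ over $\mathfrak S$ of polynomial size. One position of the cycle is one-dimensional, and every passage around the cycle multiplies it by a value of $\Gamma$, with or without switching. Hence $\bar\rho(\mathcal M)=\bar\sigma(\mathcal M)=\bar\Gamma^{1/(k+3)}$, where $k$ does not depend on the graph. □

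## 6 Application examples

### 6.1 Polyhedral blocks

For finite and polyhedral sets, the row and column structures are the only possible ones.

**Proposition 1** *Let the convex hull of every block of $\mathfrak S$ be a polytope. Then $\bar\sigma=\bar\rho$ for all product families over $\mathfrak S$ if and only if all blocks are of row type or all blocks are of column type.*

**Proof:**
By Theorem 3 and Example 1, it suffices to show that such a block with an exponent $p\notin\{1,\pm\infty\}$ is of both types. We have $a_pb_p\ne0$. If two vertices $F,F'$ attain $h(s,x)$ at some $s,x>0$, then Lemma 1 gives $(F-F')x=0$ and $(F-F')^\top s=0$.

Call $x>0$ generic if it is not in the kernel of any difference of distinct vertices, and define generic $s$ similarly. For generic $x$, the optimal vertex is unique for every $s>0$. By connectedness, it does not depend on $s$. In the same way, for generic $s$ it does not depend on $x$. So one vertex is optimal for all generic pairs, and by continuity for all pairs. Thus $h$ is bilinear, and the block is of both types. □

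### 6.2 Balls in operator norms

For $q,r\in[1,\infty]$, let $\mathcal B(q,r)$ be the set of nonnegative $m\times n$ matrices with $\|Fx\|_r\le\|x\|_q$ for all $x$. We agree that $q=1$ if $n=1$, and $r=\infty$ if $m=1$. This convention does not change the set.

**Proposition 2** *The upper exponents of $\mathcal B(q,r)$ are exactly the numbers $p$ with $q\le p\le r$. Hence $\sigma^*=\rho^*$ for all product families over a collection of balls $\mathcal B(q_j,r_j)$ if and only if $\sup_jq_j\le\inf_jr_j$.*

**Proof:**
We have $h^*(s,x)=\|s\|_{r'}\|x\|_q$, and the maximum is attained at a matrix of rank one. The cases $p=1$ and $p=\infty$ follow from Example 1.

For $1<p<\infty$ we have $g_{s,x}=U(u)^{a_p}V(v)^{b_p}$. Up to positive scalings of the variables, $U$ and $V$ are power means of orders $r'a_p$ and $qb_p$. Both orders are at most one exactly when $q\le p\le r$. In this case $g_{s,x}$ is a geometric mean of concave functions, so it is concave. If one of the orders exceeds one, then by our convention the corresponding mean has at least two variables. It is not quasiconcave, so $g_{s,x}$ is not concave. □

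For instance, consider the matrices $A_0+R+C$ with $A_0\ge0$. Let every row of $R$ and every column of $C$ be chosen independently from the nonnegative part of a Euclidean ball centered at the origin. These blocks have the common exponent $2$, so switching does not increase the growth. In contrast, by Proposition 1 this property fails for some product family over the two blocks $\{e_1^\top,e_2^\top\}$ and $\{e_1,e_2\}$.

The intermediate exponents are not captured by the relaxation of [14], which is the infimum of $\lambda$ such that $Ax\le\lambda x$ for some $x>0$ and all $A\in\mathcal M$. For the $d\times d$ ball $\mathcal B(2,2)$, which coincides with its transpose, this relaxation gives $\sqrt d$, while $\sigma^*=\rho^*=1$.

The $2\times2$ ball $\mathcal B(p,p)$ has the single upper exponent $p$. So no value can be removed from the upper scale.

### 6.3 Lower exponents

Suppose that a block contains the entrywise geometric mean of any two of its matrices. By the arithmetic-geometric mean inequality, the continuous function $h_*(e^{-u},e^v)$ is midpoint convex. Hence $0$ is a lower exponent. For one such square block, the equality $\sigma_*=\rho_*$ follows from the inequalities in [7]. Theorem 2 gives it for all product families over such blocks.

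Let us show that no value can be removed from the lower scale either. The endpoints are needed for the blocks $\{e_1^\top,e_2^\top\}$ and $\{e_1,e_2\}$. For finite $q<1$, let $\Phi_q$ be the power mean of two variables with equal weights, and consider the compact set of rows

$$\mathcal R_q=\big\{\nabla\Phi_q(x)^\top:\ x>0,\ \tfrac12\le x_1/x_2\le2\big\}.$$

Its function $h_*(s,x)$ is continuously differentiable. It equals $s\,\Phi_q(x)$ in the indicated sector and is bilinear on each side of it. At a point inside the sector, formula (4.1) for the scaled block gives, for finite $p\le1$,

$$Q(a_p,b_p)=h_*(s,x)\big[-a_pb_p(\mu-\bar\nu)^2+b_p^2\,(q-p)\operatorname{Var}\nu\big].$$

Here $\bar\nu$ and $\operatorname{Var}\nu$ are the mean and the variance of $\nu$ with weights proportional to $x_j^q$. This expression is nonnegative for all $\mu,\nu$ exactly when $p\le q$. Hence the lower exponents of $\mathcal R_q$ form the interval $[-\infty,q]$. By transposition, those of $\mathcal R_{q'}^\top$ form the interval $[q,1]$. The only common lower exponent of these two blocks is $q$.

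## References

[1] N.Alon and A.Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, **35**(4), 787–803 (2006).

[2] S.Bittanti, G.Fronza, and G.Guardabassi. Periodic control: a frequency domain approach. *IEEE Trans. Automat. Control*, **18**(1), 33–38 (1973).

[3] V.D.Blondel and Yu.Nesterov. Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices. *SIAM J. Matrix Anal. Appl.*, **31**(3), 865–876 (2009).

[4] C.Briat. Stability and performance analysis of linear positive systems with delays using input-output methods. arXiv:1703.00405 (2017).

[5] M.Colombino and R.S.Smith. A convex characterization of robust stability for positive and positively dominated linear systems. arXiv:1508.04983 (2015).

[6] A.Cvetković and V.Yu.Protasov. The greedy strategy for optimizing the Perron eigenvalue. *Math. Program.*, **193**, 1–31 (2022).

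[7] R.Drnovšek and A.Peperko. Inequalities on the spectral radius and the operator norm of Hadamard products of positive operators on sequence spaces. *Banach J. Math. Anal.*, **10**(4), 800–814 (2016).

[8] L.Elsner. An optimal bound for the spectral variation of two matrices. *Linear Algebra Appl.*, **71**, 77–80 (1985).

[9] J.Grand-Clément, N.Si, and S.Wang. Tractable robust Markov decision processes. Preprint (2024).

[10] M.Grötschel, L.Lovász, and A.Schrijver. *Geometric algorithms and combinatorial optimization*. Springer, Berlin (1988).

[11] J.Håstad. Some optimal inapproximability results. *J. ACM*, **48**(4), 798–859 (2001).

[12] J.F.C.Kingman. A convexity property of positive matrices. *Quart. J. Math.*, **12**, 283–284 (1961).

[13] V.Kozyakin. Hourglass alternative and the finiteness conjecture for the spectral characteristics of sets of non-negative matrices. *Linear Algebra Appl.*, **489**, 167–185 (2016).

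[14] Yu.Nesterov and V.Yu.Protasov. Optimizing the spectral radius. *SIAM J. Matrix Anal. Appl.*, **34**(3), 999–1013 (2013).

[15] V.Yu.Protasov. Spectral simplex method. *Math. Program.*, **156**, 485–511 (2016).

[16] D.Steinberg. *Computation of matrix norms with applications to robust optimization*. M.Sc. thesis, Technion (2005).

[17] J.Stoer and C.Witzgall. Transformations by diagonal matrices in a normed space. *Numer. Math.*, **4**, 158–171 (1962).
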